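# Derivative Estimation from Repeated-Measurements Data with an Arbitrary Correlation Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $m$ subjects are measured at the same $n$ points, with regression function $g$ and stationary errors of variance $\sigma^2$ and correlation function $\gamma$. Holiday and Hart (1987) expanded the mean squared error (MSE) of a kernel estimator of $g^{(p)}(x)$, at an interior point $x$, for two classes of $\gamma$. For a modified kernel estimator we obtain an expansion valid for every continuous $\gamma$, and for every $\gamma$ when the design is equally spaced.

We then take $p\ge1$, let $g$ range over a known Hölder ball of radius $L$, and assume $\sigma^2\le mL^2$. For equally spaced designs and Gaussian errors, an explicit formula gives the minimax MSE up to constants that do not depend on $\gamma$, $m$ or $n$. If linear combinations of the errors have bounded kurtosis, one estimator attains this order for all $\gamma$, with no logarithmic loss. If also $\log n=o(m)$, a second estimator matches, with constant $1+o(1)$, the best linear estimator that knows $\gamma$ and omits a suitable vanishing fraction of the design at one end. For rationally independent design points, with $n$ a large enough power of $m$, no estimator attains even the optimal order for all $\gamma$.

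## 1. Introduction

A derivative of a regression function is commonly estimated by differentiating a kernel smoother. The result is a linear estimator

$$w\cdot\bar Y=\sum_{j=1}^n w_j\bar Y(x_j),\qquad \bar Y(x_j)=\frac1m\sum_{s=1}^mY_s(x_j).\tag{1.1}$$

We study estimation of $g^{(p)}(x)$, at a fixed $x\in(0,1)$, in the model

$$Y_s(x_j)=g(x_j)+e_s(x_j),\qquad s=1,\dots,m,\quad j=1,\dots,n.\tag{1.2}$$

The error vectors $e_s$ are independent and identically distributed, with mean zero and covariance matrix $\Sigma=(\sigma^2\gamma(x_i-x_j))$. The function $\gamma$ is real and positive definite, with $\gamma(0)=1$. The design points lie in $[0,1]$ and satisfy, for a constant $A\ge1$,

$$x_1\le A/n,\qquad 1-x_n\le A/n,\qquad 1/(An)\le x_{j+1}-x_j\le A/n.\tag{1.3}$$

Our results are expressed through a frequency $N$ and a symmetric measure $F$, of mass $\sigma^2$, such that $\Sigma_{jk}=\int e^{i\omega(x_j-x_k)}dF(\omega)$. There are two cases.

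- **(E) Equal spacing.** Here $x_j=j/n$ and $\gamma$ is arbitrary. We take $N=\pi n$, and $F$ is the measure on $[-N,N]$ given by Herglotz's theorem. Since $\gamma$ need not be continuous, measurement error is included.
- **(G) General spacing.** Here (1.3) holds and $\gamma$ is continuous. We take $N=n/(4A)$, and $F$ is the spectral measure of $\sigma^2\gamma$.

The measure $F$ need not have a density, and $\Sigma$ may be singular.

The goal of the paper is an MSE theory that places no smoothness condition on $\gamma$. Section 3 gives the expansion. In Section 4, $g$ ranges over a Hölder ball of order $\beta>p\ge1$ and radius $L$, with $\sigma^2\le mL^2$. We show that in case (E) the Gaussian minimax MSE has the order

$$\Phi=\inf_{0<\lambda\le N}\Big\{L^2\lambda^{-2(\beta-p)}+\frac1m\int_{|\omega|\le\lambda}\omega^{2p}\,dF(\omega)\Big\},\tag{1.4}$$

uniformly over all correlation functions. Section 5 treats unknown $\gamma$, with $\beta$ and $L$ known, and Section 6 works out the orders $p=1$ and $p=2$. We begin with earlier results.

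## 2. Recent Developments

Hart and Wehrly (1986) analyzed kernel estimation of $g$ in model (1.2). To state the extension to derivatives, write $\mu_j(K)=\int u^jK(u)\,du$ and

$$I(h;p)=\iint\gamma[(s-t)h]K^{(p)}(s)K^{(p)}(t)\,ds\,dt,$$

$$B_r(h)=\sum_{1\le j\le(r-p)/2}g^{(p+2j)}(x)\,\mu_{2j}(K)\,h^{2j}/(2j)!.$$

**Theorem (2.1) — Holiday and Hart (1987, Theorem 4.3).** Assume that

(i) $\gamma$ is Lipschitz, is $q$ times continuously differentiable in a deleted neighborhood of $0$, and has $q+1$ one-sided derivatives at $0$;

(ii) $g$ has $r\ge p+2$ derivatives;

(iii) $K$ is even, has support $[-1,1]$, integral one and $p$ bounded derivatives, and $K^{(j)}(\pm1)=0$ for $j<p$;

(iv) the design spacings are $O(1/n)$.

Then, as $h\to0$, the Gasser–Müller estimator has

$$\mathrm{MSE}=\frac{\sigma^2}{m}\big[S(h)+o(h^{q+1-2p})\big]+O\Big(\frac1{mnh^{2p}}\Big)+\Big[B_r(h)+o(h^{r-p})+O\Big(\frac1{nh^p}\Big)\Big]^2,$$

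where $S(h)$ is $h^{-2p}I(h;p)$ with $\gamma$ replaced by its one-sided Taylor polynomials of degree $q+1$.

Benhenni and Degras (2014) obtained such expansions for local polynomials. They allow nonstationary covariances, again under differentiability conditions. Cai and Yuan (2011) found minimax rates for $g$ itself.

The closest optimality result for derivatives is that of Berger and Holzmann (2025). They consider the supremum norm and the worst case over error processes with Hölder paths. For paths of order $s<p$, the squared rate contains the term $m^{-(\beta-p)/(\beta-s)}$, with an arbitrarily small gap in the exponent between the upper and lower bounds. Their model is multivariate and nonstationary, so our results do not contain theirs. In the stationary pointwise problem, however, we determine the order of the risk for each individual $\gamma$. Theorem (4.2) shows that Gasser–Müller and local polynomial weights cannot attain this order uniformly in $\gamma$.

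For known Gaussian noise, Donoho (1994) characterized the minimax affine risk of a linear functional by a modulus of continuity, and showed it to be within a factor $1.25$ of the minimax risk. Armstrong and Kolesár (2018) use that theory with estimated variances. Regression with stationary errors from particular spectral classes is treated by Hall and Hart (1990) and Solev (2016). Estimation of a Toeplitz covariance is studied by Eldar, Li, Musco and Musco (2019) in spectral norm, and by Tian and Yao (2020) in relative error under conditions on a spectral density.

Several of our devices are borrowed:

- Flat-top kernels were used in regression by McMurry and Politis (2004).
- Lemma (3.1) is a standard type of irregular-sampling argument; compare Gröchenig (1992).
- The first estimator of Section 5 uses the familiar projection of an estimate onto the known range of its mean.
- The second averages over shifted windows, as in Shan, Wax and Kailath (1985). Its analysis uses a dimension count in the spirit of Landau and Pollak (1962).

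We will also need two published theorems.

**Theorem (2.2) — Oliveira (2013, Theorem 3.1).** Let $X_1,\dots,X_\ell$ be i.i.d. vectors in $\mathbb R^d$ with finite fourth moments, such that $E(y\cdot X_1)^4\le\kappa[E(y\cdot X_1)^2]^2$ for all $y$, where $\kappa>1$. For $k>0$, with probability at least $1-e^{-k}$, all $y$ satisfy

$$\frac1\ell\sum_s(y\cdot X_s)^2\ge\Big(1-7\sqrt{\kappa(d+2k+2\log2)/\ell}\Big)E(y\cdot X_1)^2.$$

**Theorem (2.3) — Diaconis and Freedman (1987).** Let $u$ be uniform on the unit sphere of $\mathbb R^q$, and let $1\le m\le q-4$. The total variation distance between the law of $\sqrt q\,(u_1,\dots,u_m)$ and $N(0,I_m)$ is at most $2(m+3)/(q-m-3)$.

Lower bounds will use Le Cam's two-point argument (see Tsybakov 2009, Ch. 2). If the target equals $\theta$ and $-\theta$ under two laws, or mixtures of laws, at total variation distance at most $3/4$, then every estimator has maximal MSE at least $\theta^2/4$.

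## 3. Expansion of MSE for an Arbitrary Correlation Function

Let $\delta=\min(x,1-x)/2$. Fix an even $C^\infty$ function $\chi$ with $0\le\chi\le1$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$. Write $\hat f(\omega)=\int f(u)e^{-i\omega u}du$. Let $K$ be a real, even Schwartz function with $\hat K(0)=1$ and $\hat K$ supported in $[-1,1]$.

The positive constants $c$ and $C$ may depend on $p,x,A,K,\chi$ and on exponents such as $a$ and $\beta$. They never depend on $\gamma,\sigma,L,m,n$ or $h$. We assume throughout that $n$ exceeds a constant of this kind. A function is identified with its vector of values on the design, and $|w|$ is the Euclidean norm. In this section $p=0$ is allowed, and the lower bound on the spacings in (1.3) is not used.

Extend the design to a sequence $(x_j)_{j\in\mathbb Z}$, with new spacings $1/n$ in case (E) and $A/n$ in case (G). The new points lie outside $(0,1)$. Put $\Delta_j=x_{j+1}-x_j$.

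**Lemma (3.1)** There are real numbers $\nu_j$, with $|\nu_j|\le2\Delta_j$, such that $\sum_j\nu_jf(x_j)=\int f$ for every Schwartz function $f$ with $\hat f$ supported in $[-2N,2N]$.

*Proof:* In case (E), take $\nu_j=1/n$ and apply Poisson summation. In case (G),

$$\int|f|\le\sum_j\Delta_j|f(x_j)|+\frac An\int|f'|.$$

Bernstein's inequality $\int|f'|\le2N\int|f|$ bounds the last term by $\frac12\int|f|$. Hence $|\int f|\le2\sum_j\Delta_j|f(x_j)|$.

For real $f$, the map $(\Delta_jf(x_j))_j\mapsto\int f$ is therefore a functional of norm at most $2$ on a subspace of $\ell^1$. A Hahn–Banach extension gives the $\nu_j$. Complex $f$ follow by linearity. ∎

For $1/N\le h\le1$, put $K_h(u)=h^{-1}K(u/h)$ and $G_h(u)=K_h(u)\chi(u/\delta)$. Our estimator is

$$\hat g_h=w(h)\cdot\bar Y,\qquad w_j(h)=\nu_j\,G_h^{(p)}(x-x_j).\tag{3.1}$$

The weights vanish for $|x_j-x|\ge\delta$, so only observed points are used. For any weights $w$, define $W(\omega)=\sum_jw_je^{i\omega(x_j-x)}$ and

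$$Q(w)=w^{\mathsf T}\Sigma w=\int|W|^2\,dF.\tag{3.2}$$

**Lemma (3.2)** For every $a\ge0$, the weights (3.1) have the following properties.

(a) $\sum_j|w_j||x_j-x|^a\le Ch^{a-p}$ and $|w|^2\le C/(nh^{2p+1})$.

(b) For $f(t)=(t-x)^k$, with $k$ a fixed nonnegative integer,
$$\Big|w\cdot f-\int K(u)f^{(p)}(x-hu)\,du\Big|\le Ch^a.$$

(c) For $|\omega|\le N$,
$$|W(\omega)-(i\omega)^p\hat K(h\omega)|\le Ch^a|\omega|^p(1+|\omega|)^{-a}+CN^{-a}.$$

*Proof:* Leibniz's rule gives $|G_h^{(p)}(u)|\le Ch^{-p-1}(1+|u|/h)^{-a-2}$. Since $\Delta_j\le\pi h$, comparison with an integral proves the first bound in (a). The second follows from the case $a=0$ and $\max_j|w_j|\le C/(nh^{p+1})$.

Put $E_h=G_h-K_h$. This function vanishes on $[-\delta/2,\delta/2]$ and $K$ decreases rapidly. Every Schwartz seminorm of $E_h$, and hence of $\hat E_h$, is therefore $O(h^a)$ for every $a$.

Define $E_h^*$ by $\hat E_h^*(\omega)=[1-\chi(\omega/N)]\hat E_h(\omega)$. This transform vanishes for $|\omega|\le N/2$, so every Schwartz seminorm of $E_h^*$ is $O(N^{-a})$. The transform of $G_h-E_h^*$ is supported in $[-N,N]$.

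Let $f(t)$ be $(t-x)^k$, or $e^{i\omega(t-x)}$ with $|\omega|\le N$. Lemma (3.1) applies to $t\mapsto(G_h-E_h^*)^{(p)}(x-t)f(t)$. The function $E_h^*$ contributes $O(N^{-a})$ both to the sum and to the integral. Integrating by parts,

$$w\cdot f=\int[K_h(u)+E_h(u)]\,f^{(p)}(x-u)\,du+O(N^{-a}).$$

The bounds on $E_h$ and $\hat E_h$ now give (b) and (c). ∎

Write $T(\lambda)=F\{|\omega|>\lambda\}$. In case (E), $T(N)=0$.

**Theorem (3.1)** Consider model (1.2) in case (E) or (G). Assume that

(i) $g$ is bounded, and $g^{(r)}(x)$ exists for some integer $r>p$;

(ii) $h\to0$ and $Nh\ge1$.

Then, for every $a>0$ and uniformly in $\gamma$, $m$ and $n$,

$$\mathrm{MSE}[\hat g_h]=\frac1m\Big[\int\omega^{2p}\hat K(h\omega)^2dF(\omega)+O\big(\sigma^2h^a+h^{-2p}T(N)\big)\Big]+\big[B_r(h)+o(h^{r-p})\big]^2.$$

*Proof:* The variance is $Q(w)/m$. By Lemma (3.2)(a), both $W(\omega)$ and $\omega^p\hat K(h\omega)$ are $O(h^{-p})$. Part (c), used with a larger exponent, then gives $|W(\omega)|^2=\omega^{2p}\hat K(h\omega)^2+O(h^a)$ for $|\omega|\le N$. For $|\omega|>N$ we have $\hat K(h\omega)=0$ and $|W|^2\le Ch^{-2p}$. Insert these bounds in (3.2).

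Let $P$ be the Taylor polynomial of $g$ at $x$, of degree $r$. Part (b) gives $w\cdot P=g^{(p)}(x)+B_r(h)+o(h^{r-p})$. By (i), for each $\epsilon>0$ there is a constant $C_{\epsilon,g}$ with

$$|g(t)-P(t)|\le\epsilon|t-x|^r+C_{\epsilon,g}|t-x|^{r+1},\qquad 0\le t\le1.$$

Part (a) now gives $w\cdot(g-P)=o(h^{r-p})$. ∎

In case (G) the leading integral equals $\sigma^2h^{-2p}I(h;p)$. For the correlation functions of Theorem (2.1) it is $\sigma^2[S(h)+o(h^{q+1-2p})]$, and

$$T(N)\le\sigma^2N\int_0^{2/N}[1-\gamma(u)]\,du=O(1/n).$$

For those functions, estimator (3.1) thus has the Holiday–Hart expansion without the discretization bias $O(1/(nh^p))$.

## 4. The Minimax MSE for Arbitrary Order p

From now on $\beta>p\ge1$, $r=\lceil\beta\rceil$, and $\hat K=\chi$. Let $\mathcal G$ be the set of functions on $[0,1]$ satisfying

$$|g^{(k)}|\le L\quad(0\le k<r),\qquad |g^{(r-1)}(s)-g^{(r-1)}(t)|\le L|s-t|^{\beta-r+1}.$$

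We also assume

$$\sigma^2\le mL^2,\tag{4.1}$$

which holds for all large $m$ when $\sigma$ and $L$ are fixed. The maximal MSE of (1.1) over $\mathcal G$ is

$$\rho(w)=B(w)^2+Q(w)/m,\qquad B(w)=\sup_{g\in\mathcal G}|w\cdot g-g^{(p)}(x)|.$$

Let $R_{\rm lin}=\inf_w\rho(w)$. Let $R$ be the minimax MSE over all estimators when the errors are Gaussian and $\Sigma$ is known. Put

$$b(\lambda)=L^2\lambda^{-2(\beta-p)},\qquad V(\lambda)=\int_{|\omega|\le\lambda}\omega^{2p}dF,\qquad U(\lambda)=b(\lambda)+\frac{V(\lambda)+\lambda^{2p}T(N)}m,$$

and $\Phi^+=\inf_{0<\lambda\le N}U(\lambda)$. In case (E), $\Phi^+$ equals the quantity $\Phi$ of (1.4).

**Lemma (4.1)** There is a constant $C_0\ge1$ such that, whenever $1\le1/h\le\lambda\le N$,

$$B(w(h))\le C_0Lh^{\beta-p},\qquad Q(w(h))/m\le CU(\lambda).$$

*Proof:* All moments of $K$ of positive order vanish. Apply Lemma (3.2)(b) to the Taylor polynomial of $g$ of degree $r-1\ge p$, whose coefficients are bounded by $L$. Apply part (a) to the remainder, which is at most $L|t-x|^\beta$. This gives the first bound.

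By parts (a) and (c), $|W(\omega)|$ is at most

- $C(|\omega|^p+\lambda^{p-\beta})$ for $|\omega|\le\lambda$;
- $C\lambda^{p-\beta}$ for $\lambda<|\omega|\le N$;
- $C\lambda^p$ for $|\omega|>N$.

Hence $Q\le C[V(\lambda)+\sigma^2\lambda^{-2(\beta-p)}+\lambda^{2p}T(N)]$, and (4.1) gives the second bound. ∎

**Lemma (4.2)**

(a) $R\ge c\min\{b(\lambda),V(\lambda)/m\}$ for every $\lambda>0$.

(b) $R\ge c\,b(N)$, and $B(w)\ge cLn^{p-\beta}$ for every $w$.

*Proof:* For (a), we may assume $V=V(\lambda)>0$. Define

$$f(t)=\frac1V\int_{|\omega|\le\lambda}(-i\omega)^pe^{i\omega(t-x)}dF(\omega),\qquad\theta=\tfrac12\min\{b(\lambda),V/m\}^{1/2}.$$

The function $f$ is real, and $f^{(p)}(x)=1$. The Hölder constant of $f^{(r-1)}$ is at most $2V^{-1}\int_{|\omega|\le\lambda}|\omega|^{p+\beta}dF\le2\lambda^{\beta-p}$. For $k<r$,

$$|f^{(k)}|\le\frac1V\int_{|\omega|\le\lambda}\big(|\omega|^p+|\omega|^{p+\beta}\big)dF\le\sigma V^{-1/2}+\lambda^{\beta-p}.$$

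By (4.1), $\pm\theta f\in\mathcal G$.

The Cauchy–Schwarz inequality and (3.2) give $(y\cdot f)^2\le y^{\mathsf T}\Sigma y/V$ for every $y\in\mathbb R^n$. On the design, therefore, $f=\Sigma^{1/2}z$ with $|z|^2\le1/V$. The data under $\pm\theta f$ are a fixed linear image of $m$ independent $N(\pm\theta z,I)$ vectors. The two joint means are at distance $2\theta\sqrt m\,|z|\le1$, and the two-point bound proves (a).

For (b), put $\epsilon=1/(2An)$. The interval $(x-\epsilon,x+\epsilon)$ contains at most one design point. Call it $x+\epsilon u_0$, and take $u_0=0$ if there is none. Let

$$\psi(u)=u^{p-1}(u-u_0)\chi(u),\qquad g(t)=cL\epsilon^\beta\psi[(t-x)/\epsilon].$$

For small $c$, both $g$ and $-g$ lie in $\mathcal G$. They vanish on the design, while $g^{(p)}(x)=c\,p!\,L\epsilon^{\beta-p}$. Both claims follow. ∎

**Theorem (4.1)** Consider model (1.2) in case (E) or (G), with $\beta>p\ge1$ and $\sigma^2\le mL^2$. Then

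$$c\,\Phi\le R\le R_{\rm lin}\le\inf_{1/N\le h\le1}\rho(w(h))\le C\,\Phi^+.$$

In particular, in case (E), $c\Phi\le R\le C\Phi$ for every correlation function, with constants depending only on $p$, $\beta$ and $x$.

*Proof:* For $1\le\lambda\le N$, Lemma (4.1) gives $\rho(w(1/\lambda))\le CU(\lambda)$. For $\lambda<1$ it gives

$$\rho(w(1))\le CU(1)\le C(L^2+\sigma^2/m)\le Cb(\lambda).\tag{4.2}$$

This proves the last inequality. The middle two are immediate.

For the first, let $S$ be the larger of $b(N)$ and $\sup_{\lambda\le N}\min\{b(\lambda),V(\lambda)/m\}$. Lemma (4.2) gives $R\ge cS$. For $S'>S$, choose $\lambda<N$ with $b(\lambda)=S'$. The definition of $S$ forces $V(\lambda)/m\le S$, so $\Phi\le S'+S$. Letting $S'\downarrow S$ gives $\Phi\le2S$. ∎

The next result explains why we changed the estimator. Call weights *local* if, for some $h\le1$ and a fixed constant $C_1$,

$$w_j=0\ \text{ for }|x_j-x|>h,\qquad\sum_j|w_j|\le C_1h^{-p}.$$

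Gasser–Müller weights with bandwidth at least $1/n$ are local. So are local polynomial weights (Berger and Holzmann 2025, Lemma 5).

**Theorem (4.2)** In case (E), with $\sigma=L=1$, let $F$ be uniform on $\{\Lambda\le|\omega|\le2\Lambda\}$, where $2\Lambda\le N$. Along any sequence with $\Lambda^{2\beta}/m\to\infty$, every choice of local weights satisfies $\rho(w)/R\to\infty$.

*Proof:* Since $V(\Lambda)=0$, we have $R\le C\Lambda^{-2(\beta-p)}$. Suppose that $\rho(w)=O(\Lambda^{-2(\beta-p)})$ along a subsequence.

Take $g(t)=c(\epsilon h)^\beta\psi[(t-x)/(\epsilon h)]\in\mathcal G$, with $\psi(u)=u^p\chi(u)$ and $\epsilon\le1$. Its bias is at least $c(\epsilon h)^{\beta-p}(p!-C_1\epsilon^p)$ in absolute value. Fixing a small $\epsilon$ shows that $h\Lambda$ is bounded. The entire functions $H(z)=\Lambda^{-p}W(\Lambda z)$ therefore have bounded exponential type.

The real and imaginary parts of $e^{i\Lambda z(t-x)}/[C(1+|\Lambda z|^\beta)]$ belong to $\mathcal G$ for real $z$. The bias bound thus gives

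$$H(z)=(iz)^p+O(\Lambda^{-\beta}+|z|^\beta)\qquad\text{uniformly for real }z.$$

By the Phragmén–Lindelöf principle, the functions $H$ are locally uniformly bounded in the plane. A subsequence converges to an entire function, which equals $(iz)^p+O(|z|^\beta)$ on the real line and so is not zero.

On the other hand, $\int_1^2|H|^2=\Lambda^{-2p}Q(w)=O(m\Lambda^{-2\beta})\to0$. The limit therefore vanishes on $[1,2]$, a contradiction. ∎

## 5. Estimation When the Correlation Function Is Unknown

The best bandwidth in Theorem (4.1) depends on $F$. We now construct estimators that use only $\beta$, $L$ and the data. Assume that the errors have finite fourth moments and that, for some $\kappa\ge3$,

$$E(y\cdot e_1)^4\le\kappa\,[E(y\cdot e_1)^2]^2\qquad\text{for all }y\in\mathbb R^n.\tag{5.1}$$

Gaussian errors satisfy (5.1) with $\kappa=3$. Averages and differences of the $e_s$ inherit it with the same $\kappa$.

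Let $h_k=2^{-k}$, $D_k=\hat g_{h_k}-\hat g_{h_{k-1}}$ and $t_k=C_0(1+2^{\beta-p})Lh_k^{\beta-p}$. Write $[y]_t$ for the point of $[-t,t]$ nearest to $y$, and define

$$\tilde g=\hat g_{h_0}+\sum_{1\le k\le\log_2N}[D_k]_{2t_k}.$$

**Theorem (5.1)** Under the assumptions of Theorem (4.1) and condition (5.1),

$$\sup_{g\in\mathcal G}E[\tilde g-g^{(p)}(x)]^2\le C\kappa\,\Phi^+.$$

In case (E), the risk is therefore at most $C\kappa R$ for every $\gamma$. No relation between $m$ and $n$ is required, and $m=1$ is allowed.

*Proof:* Given $\lambda'\le N$, choose $\lambda\le\lambda'$ with $b(\lambda)=U(\lambda')$. Since $U-b$ is nondecreasing, $U(\lambda)\le2b(\lambda)$. It suffices to bound the risk by $C\kappa\,b(\lambda)$.

Let $k_*$ be the largest $k$ with $2^k\le\max(\lambda,1)$. By Lemma (4.1) and (4.2), $\hat g_{h_{k_*}}$ has MSE at most $Cb(\lambda)$. Moreover,

$$\tilde g-\hat g_{h_{k_*}}=\sum_{1\le k\le k_*}\big([D_k]_{2t_k}-D_k\big)+\sum_{k_*<k\le\log_2N}[D_k]_{2t_k}.$$

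The second sum is at most $Ct_{k_*}\le Cb(\lambda)^{1/2}$ in absolute value.

For $1\le k\le k_*$, put $\xi_k=D_k-ED_k$. Lemma (4.1) gives $|ED_k|\le t_k$ and $E\xi_k^2\le Cb(\lambda)$. Hence

$$\big|[D_k]_{2t_k}-D_k\big|\le(|\xi_k|-t_k)_+\le\xi_k^2/t_k.$$

By (5.1) and Minkowski's inequality, the first sum has $L^2$ norm at most

$$C\sqrt\kappa\,b(\lambda)\sum_{1\le k\le k_*}t_k^{-1}\le C\sqrt{\kappa\,b(\lambda)}.\qquad∎$$

We turn to the constant, in case (E). Fix $0<\eta\le\delta$ and let $J=\{j:1\le j\le(1-\eta)n\}$. Let $R_\eta$ be the infimum of $\rho(w)$ over all weights supported in $J$. These include the weights (3.1), so $R\le R_\eta\le CR$. Set

$$\zeta=\Big(\frac{\log(mn)}{\eta m}\Big)^{1/3},\quad \ell=\lceil\zeta m\rceil,\quad k=\lceil(4\beta+5)\log(mn)\rceil,\quad M=1+\lfloor\eta n/k\rfloor.$$

Let $(\varphi_u)$ be the probability mass function of a sum of $k$ independent variables, each uniform on $\{0,\dots,M-1\}$. Its support lies in $[0,\eta n]$.

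When $2\ell<m$, the first $2\ell$ subjects provide the vectors $Z_s=(Y_{2s-1}-Y_{2s})/\sqrt2$, which do not depend on $g$. For $w$ supported in $J$, define

$$\hat Q(w)=\frac1{\ell|\varphi|^2}\sum_{s=1}^\ell\sum_u\varphi_u^2\Big(\sum_{j\in J}w_jZ_s(x_{j+u})\Big)^2.$$

By stationarity, $E\hat Q(w)=Q(w)$.

**Lemma (5.1)** Assume (5.1), and let $\epsilon=C\sqrt{\kappa k/(\eta\ell)}<1$ for a suitable absolute constant $C$. With probability at least $1-(n+1)e^{-k}$, every $w$ supported in $J$ satisfies

$$\sqrt{(1-\epsilon)Q(w)}\le\sqrt{\hat Q(w)}+2n\sigma e^{-k/2}|w|.$$

*Proof:* Let $Z$ have the law of $Z_1$, and let $\hat E$ denote the average over $Z_1,\dots,Z_\ell$. For $\tau\in\{0,2\pi/n,\dots,2\pi(n-1)/n\}$ and $j\in J$, consider the linear forms

$$X_{\tau j}=\sum_u\varphi_ue^{-iu\tau}Z(x_{j+u}).$$

The discrete Parseval identity gives

$$\hat Q(w)=c_0\sum_\tau\hat E\Big|\sum_jw_jX_{\tau j}\Big|^2,\qquad c_0=\frac1{n|\varphi|^2}\le1.\tag{5.2}$$

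The same formula with $E$ in place of $\hat E$ gives $Q(w)$.

We first show that, for fixed $\tau$, all the $X_{\tau j}$ lie near one space of dimension at most $d=\lceil64k/\eta\rceil$. The map $Z(x_j)\mapsto e^{ij\omega/n}$ extends to a linear isometry into $L^2(F)$. Let $t=t(\omega)\in(-\pi,\pi]$ equal $\omega/n-\tau$ modulo $2\pi$. Then $X_{\tau j}$ corresponds to $e^{ij\tau}e^{ijt}\psi(t)$, where

$$\psi(t)=\sum_u\varphi_ue^{iut},\qquad|\psi(t)|\le\min\{1,(\pi/(M|t|))^k\}.$$

For $|t|>e\pi/M$, this function has modulus at most $e^{-k}$. For $|t|\le e\pi/M$ we have $|jt|\le e\pi k/\eta$, because $M\ge\eta n/k$. There the Taylor polynomial of $e^{ijt}$ of degree $d-1$ has error at most

$$(e\pi k/\eta)^d/d!\le(e^2\pi/64)^d\le e^{-k}.$$

Each of our functions is thus within $\sigma e^{-k}$, in $L^2(F)$, of the span of

$$t^\nu\psi(t)\,1\{|t|\le e\pi/M\},\qquad0\le\nu<d.$$

Projecting this span onto the range of the isometry does not increase these distances. Consequently

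$$X_{\tau j}=X'_{\tau j}+X''_{\tau j},\qquad E|X''_{\tau j}|^2\le\sigma^2e^{-2k},$$

where the real and imaginary parts of the $X'_{\tau j}$, $j\in J$, lie in a space of real linear forms in $Z$ of dimension at most $2d$.

Define $Q',\hat Q'$ and $Q'',\hat Q''$ by substituting $X'$ and $X''$ in (5.2). Apply Theorem (2.2) to each of the $n$ spaces. Outside an event of probability $ne^{-k}$, we obtain $\hat Q'(w)\ge(1-\epsilon)Q'(w)$ for all $w$.

By Markov's inequality, $\sum_{\tau,j}\hat E|X''_{\tau j}|^2\le n^2\sigma^2e^{-k}$ outside an event of probability $e^{-k}$. Then, by Cauchy–Schwarz, both $Q''(w)$ and $\hat Q''(w)$ are at most $n^2\sigma^2e^{-k}|w|^2$. The triangle inequality gives

$$\sqrt{(1-\epsilon)Q}\le\sqrt{\hat Q'}+\sqrt{Q''}\le\sqrt{\hat Q}+\sqrt{\hat Q''}+\sqrt{Q''}.\qquad∎$$

Let $\hat w$ be the least-norm minimizer of the convex function $\hat\rho(w)=B(w)^2+\hat Q(w)/m$ over weights supported in $J$. Let $g^*$ be the estimator that applies $\hat w$ to the mean of the remaining $m-2\ell$ subjects.

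**Theorem (5.2)** Consider model (1.2) and assume that

(i) the design is equally spaced, and $\gamma$ is arbitrary;

(ii) $\beta>p\ge1$, $\sigma^2\le mL^2$, and (5.1) holds;

(iii) $0<\eta\le\delta$ and $\sqrt\kappa\,\zeta\le c$.

Then

$$\sup_{g\in\mathcal G}E[g^*-g^{(p)}(x)]^2\le\Big[1+C\sqrt\kappa\Big(\frac{\log(mn)}{\eta m}\Big)^{1/3}\Big]R_\eta.$$

*Proof:* The function $cLn^{-\beta}\chi[n(t-x_j)]$ belongs to $\mathcal G$ and vanishes at all design points except $x_j$. Hence $cLn^{-\beta}|w_j|\le B(w)+CLn^{p-\beta}$. With Lemma (4.2)(b) and (4.1), this gives

$$\sigma|w|/\sqrt m\le L|w|\le Cn^{\beta+1/2}B(w).\tag{5.3}$$

In particular $\hat w$ exists, and some $w^*$ attains $R_\eta$.

We have $e^{-k/2}\le(mn)^{-2\beta-5/2}$ and $\epsilon\le C\sqrt\kappa\,\zeta\le1/2$. On the event of Lemma (5.1), inequality (5.3) yields

$$(1-\epsilon)\rho(\hat w)\le(1+C/m)^2\hat\rho(\hat w)\le(1+C/m)^2\hat\rho(w^*).$$

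Since $Q(w)\le n\sigma^2|w|^2$, it also yields, on every outcome,

$$\rho(\hat w)\le Cn^{2\beta+2}B(\hat w)^2\le Cn^{2\beta+2}\hat\rho(w^*).$$

Now $E\hat\rho(w^*)=R_\eta$, and $E\hat\rho(w^*)^2\le\kappa R_\eta^2$ by Minkowski's inequality. By Cauchy–Schwarz, the exceptional event contributes at most

$$Cn^{2\beta+2}\sqrt{\kappa(n+1)e^{-k}}\,R_\eta\le C\sqrt\kappa\,R_\eta/m$$

to $E\rho(\hat w)$. As $1/m\le\zeta$, we obtain $E\rho(\hat w)\le(1+C\sqrt\kappa\,\zeta)R_\eta$.

The remaining subjects are independent of $\hat w$. The MSE is therefore at most $[m/(m-2\ell)]\,E\rho(\hat w)$, and $m/(m-2\ell)\le1+C\zeta$. ∎

If $\kappa$ is fixed, $m\to\infty$ and $\log n=o(m)$, take $\eta=[\log(mn)/m]^{1/2}$. Then $\eta\to0$, and the factor in Theorem (5.2) tends to one uniformly in $\gamma$. The comparison covers every kernel, bandwidth and polynomial degree chosen with knowledge of $\gamma$, provided that the weights vanish on $(1-\eta,1]$.

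The last result of this section shows that equal spacing cannot be replaced by (1.3). Its independence hypothesis holds for almost every design, including designs arbitrarily close to the regular grid.

**Theorem (5.3)** Let the errors be Gaussian, with $\sigma=L=1$. Suppose that (1.3) holds, that $x_1,\dots,x_n$ are linearly independent over the rationals, and that $n\ge Cm$. Then there is a family $\{\gamma_u\}$ of continuous correlation functions such that

(a) $R_{\rm lin}\le Cn^{-2(\beta-p)/(2\beta+1)}$ for each $\gamma_u$;

(b) every estimator has MSE at least $c/m^2$ for some $\gamma_u$ and some $g\in\mathcal G$.

*Proof:* Let $q=100m$. Choose $q$ disjoint blocks of $r+1$ consecutive design points in $[0,\delta]$. On block $i$ choose a unit vector $d_i$ that annihilates polynomials of degree less than $r$. Then $|d_i\cdot g|\le Cn^{-\beta}$ for $g\in\mathcal G$.

Let $v(t)=c(t-x)^p\chi[(t-x)/\delta]\in\mathcal G$, and write $v_j=v(x_j)$. This function vanishes on the blocks. For a unit vector $u\in\mathbb R^q$, put $z=\sum_iu_id_i$ and $a_0=[q(r+1)]^{-1/2}$. Then $|z|=1$ and $a_0\sum_j|z_j|\le1$. With $\xi,\xi'$ independent $N(0,I_n)$ vectors, define

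$$e^0_j=(1-a_0^2v_j^2)^{1/2}\xi_j+a_0v_j(z\cdot\xi),\qquad e=(1-1/n)^{1/2}e^0+n^{-1/2}\xi'.$$

We claim that $\operatorname{cov}(e)$ belongs to the convex set $\mathcal C$ of matrices $(\gamma(x_i-x_j))$ with $\gamma$ a continuous correlation function. By Kronecker's theorem, the matrices $(\cos\omega(x_i-x_j))$ approximate $ss^{\mathsf T}$ for every $s\in\{-1,1\}^n$. The closure of $\mathcal C$ thus contains the convex hull $\mathcal P$ of the matrices $ss^{\mathsf T}$.

The set $\mathcal P$ contains $I\pm(E_{ij}+E_{ji})$ for $i\ne j$, where the $E_{ij}$ are matrix units. Hence $I$ is interior to $\mathcal P$ among symmetric matrices with unit diagonal.

It also contains $\operatorname{cov}(e^0)$. To see this, draw independent symmetric signs on the blocks. Given these, draw the other signs independently with means $a_0v_j(z\cdot s)\in[-1,1]$. For $i\ne j$,

$$Es_is_j=a_0^2v_iv_j+a_0(v_iz_j+v_jz_i)=Ee_i^0e_j^0.$$

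Thus $\operatorname{cov}(e)$ is interior to $\mathcal P$. A convex set and its closure have the same interior, which proves the claim. Let $\gamma_u$ be a corresponding correlation function.

For (a), take $w=w(h)$ with $h=n^{-1/(2\beta+1)}$, and put $w'=w-a_0(w\cdot v)z$. Lemma (4.1) gives $|w\cdot v|\le C$. Since

$$w'\cdot e^0=\sum_jw_j(1-a_0^2v_j^2)^{1/2}\xi_j,$$

we have $Q(w')\le|w|^2+C/n$. Also $B(w')\le B(w)+Cn^{-\beta}$. Lemmas (3.2)(a) and (4.1) give (a).

For (b), draw $u$ uniformly from the sphere and take $g=\pm\theta v$, where $\theta=a_1/(2\sqrt m)$ and $a_1=a_0(1-1/n)^{1/2}$. Let $\xi_s,\xi'_s$ be the normal vectors of subject $s$, and let $\Xi$ be the $m\times q$ standard Gaussian matrix $(d_i\cdot\xi_s)$. The data are a function, free of $u$ and of the sign, of these normal vectors and of

$$\pm\theta\mathbf 1+a_1\Xi u.\tag{5.4}$$

Put $H=\Xi\Xi^{\mathsf T}$. Given the normal vectors, $\Xi u$ has the law of $H^{1/2}(u_1,\dots,u_m)^{\mathsf T}$. By Theorem (2.3), the two conditional laws of (5.4) are each within $1/12$ of the respective laws $N(\pm\theta\mathbf 1,a_1^2H/q)$.

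Since $EH^{-1}=I/(q-m-1)$, the expected Kullback–Leibler divergence between these two normal laws is

$$\frac{2\theta^2qm}{a_1^2(q-m-1)}=\frac q{2(q-m-1)}<0.52.$$

By the Pinsker and Jensen inequalities, the two mixture laws of the data are at distance at most $\sqrt{0.26}+1/6<3/4$. The two-point bound gives an MSE of at least $c\theta^2\ge c/m^2$. ∎

## 6. Explicit Rates for Orders p = 1 and p = 2

We now fix $\sigma$, $L$ and a continuous, nonconstant $\gamma$. The symbol $\asymp$ allows constants that depend on them.

**Theorem (6.1)** Let $\beta>p\ge1$, let the designs satisfy (1.3), and let $m,n\to\infty$. If the spectral measure of $\sigma^2\gamma$ satisfies $T(\lambda)\asymp\lambda^{-\alpha}$ as $\lambda\to\infty$, for some $\alpha>0$, then

$$R\asymp n^{-2(\beta-p)}+\begin{cases}m^{-2(\beta-p)/(2\beta-\alpha)},&\alpha<2p,\\ m^{-1}\log m,&\alpha=2p,\\ m^{-1},&\alpha>2p.\end{cases}$$

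The last line also holds whenever $\int\omega^{2p}dF<\infty$. Under (5.1) with $\kappa$ fixed, $\tilde g$ attains all these rates.

*Proof:* We use case (G) and write

$$V(\lambda)=\int_0^\lambda2p\,t^{2p-1}[T(t)-T(\lambda)]\,dt.$$

For a small fixed $\epsilon$ and large $\lambda$, we have $T(\lambda)\le T(t)/2$ whenever $t\le\epsilon\lambda$. Hence $V(\lambda)$ has order $\lambda^{2p-\alpha}$, $\log\lambda$ or $1$ in the three cases. If $\int\omega^{2p}dF<\infty$, then $V(\lambda)\asymp1$ and $\lambda^{2p}T(\lambda)$ is bounded.

In every case, $\lambda^{2p}T(N)\le\lambda^{2p}T(\lambda)=O(V(\lambda))$ for large $\lambda\le N$. Bounded values of $\lambda$ do not affect the two infima, which tend to zero. Thus $\Phi^+\asymp\Phi$. Minimize in (1.4), and apply Theorems (4.1) and (5.1). ∎

Table 1 gives the rates at the smoothness $\beta=p+2$ considered by Holiday and Hart.

**Table 1. Order of the Minimax MSE When $\beta=p+2$**

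| $\gamma(u)$ | $p=1$ | $p=2$ |
|---|---|---|
| $e^{-\lvert u\rvert}$ | $n^{-4}+m^{-4/5}$ | $n^{-4}+m^{-4/7}$ |
| $(1+\lvert u\rvert)e^{-\lvert u\rvert}$ | $n^{-4}+m^{-1}$ | $n^{-4}+m^{-4/5}$ |
| $e^{-u^2}$ | $n^{-4}+m^{-1}$ | $n^{-4}+m^{-1}$ |

For the Ornstein–Uhlenbeck correlation and $p=1$, Holiday and Hart obtained the rate $m^{-4/5}$ when $m=O(n)$. The table shows that no estimator improves this rate over $\mathcal G$ for that particular correlation function, and that it is attainable exactly when $m=O(n^5)$.

A fixed correlation function need not have a power rate at all. Take $p=1$ and $\beta=3$, and give $F$ masses proportional to $k^{-2}$ at $\pm\Lambda_k$, where $\Lambda_k=2^{k!}$. If $n$ grows fast enough with $m$, Theorem (4.1) gives $R=m^{-1+o(1)}$ along $m=\Lambda_k^4$, and $R=m^{-2/3+o(1)}$ along $m=\Lambda_k^6$.

We have not treated boundary points or unknown $\beta$ and $L$. The exact constant in Theorem (5.2) is relative to linear estimators that omit the strip $(1-\eta,1]$. We do not know whether that strip, or the condition $\log n=o(m)$, can be removed.
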